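\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tend}{t_{\mathrm{end}}}

\title{On the Existence of Generative Paths:\\ A Short Proof from the Mixed Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion steering multiplies powers of pretrained densities, and a negative power can make the product non-normalizable. The \emph{Path Existence Criterion} of Lee et al.\ detects this failure from the noise schedules and exponents alone. Its original proof builds upper and lower Gaussian envelopes for each expert and combines them according to the signs of the exponents. We prove the full criterion from one inequality for the mixed score, which is a linear field plus a bounded error. If the linear field points outward in some coordinate, the product is eventually nondecreasing in that coordinate and has infinite mass. If it points inward in every coordinate, one integration gives finite mass. The proof uses only calculus and Tonelli's theorem. The same inequality yields concentration with explicit constants. We also give direct proofs of the accompanying exponent correction and sampling identity, the latter with a non-explosion condition that cannot be omitted.
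\end{abstract}

\section{Introduction}

Pretrained diffusion and flow models are often combined at inference time by targeting a product $h_t=\prod_i (q^{(i)}_t)^{\gamma_i(t)}$ of their marginals. Guidance and Bayesian composition put some of the experts in the denominator. When the experts follow different noise schedules, $h_t$ may then have infinite mass at intermediate times. \citet{lee} call this \emph{Marginal Path Collapse}. Their main theorem, the Path Existence Criterion (PEC), gives an explicit number $C(t)$ such that the mass is finite when $C(t)>0$ and infinite when $C(t)<0$.

\textbf{On the Cost of Negative Exponents.}
A negative power reverses an inequality between densities. The proof of \citet{lee} therefore uses two envelopes per expert, one from Cauchy--Schwarz and one from Jensen's inequality. It assigns them by the sign of $\gamma_i$, swaps the assignment for the converse, and ends with a spectral lemma on exponentials of quadratic forms. This is the only earlier proof of the criterion that we know.

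\textbf{Proposed Route through the Score.}
Scores combine linearly, and a linear combination of bounded errors is bounded whatever its signs. This removes each of those steps (Table~\ref{tab:comparison}).

\textbf{1. Criterion.} We prove both directions of the PEC with no added hypothesis and no auxiliary lemma (Theorem~\ref{thm:pec}). The whole proof is Appendix~\ref{app:pec}. It starts from Tweedie's classical formula, which we derive in one line.

\textbf{2. Companion results.} The same inequality gives a tail bound without any estimate of the normalizer (Proposition~\ref{prop:conc}). We also treat the two theorems behind the correction method of \citet{lee}, Adaptive Path Correction with Exponents (ACE), in Theorems~\ref{thm:bump} and~\ref{thm:sampler}. The proof of the criterion uses none of these.

\begin{table}[h]
\centering
\caption{The two proofs of the criterion. Numbers in the middle column refer to \citet{lee}.}
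\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Envelope proof} & \textbf{Score proof (this paper)}\\
\midrule
One expert & Two different envelopes (Prop.~B.2) & One derivative\\
Composition & Two products, each split by sign (Thm.~B.1) & One sum\\
Existence & Upper envelope and spectral lemma (Lem.~B.3) & Integration along a segment\\
Collapse & Lower envelope and spectral lemma (Lem.~B.3) & Sign of one derivative\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}

\textbf{Step 1.} Write each expert's score as a linear term plus a bounded term.

\textbf{Step 2.} Add the scores. The coefficients of the linear term are those of the criterion.

\textbf{Step 3.} Read growth or decay of $h_t$ from the signs of these coefficients.

\subsection{Preliminaries: Experts and Their Composition}
\label{sec:prelim}

\textbf{Experts.} The setting is that of \citet{lee}. Expert $i\in[n]$ acts on a set of coordinates $I_i\subseteq[d]$, with projection $\pi_i:\R^d\to\R^{I_i}$. Its marginal $q^{(i)}_t$ is the density of the stochastic interpolant \citep{interpolants}
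\[
X^{(i)}_t=\alpha^{(i)}_tX^{(i)}_0+\beta^{(i)}_tX^{(i)}_1,
\]
where $X^{(i)}_0$ is standard Gaussian and independent of $X^{(i)}_1$. The schedules $(\alpha^{(i)}_t,\beta^{(i)}_t)$ are nonnegative and differentiable, run from $(1,0)$ to $(0,1)$, and satisfy $\alpha^{(i)}_t>0$ for $t<1$. The targets are compactly supported, so we fix $\kappa<\infty$ such that every coordinate of every $X^{(i)}_1$ lies in $[-\kappa,\kappa]$.

\textbf{Composition.} Put $\tilde q^{(i)}_t=q^{(i)}_t\circ\pi_i$. For real exponents $\gamma_i(t)$, define
\[
h_t=\prod_{i=1}^n\big(\tilde q^{(i)}_t\big)^{\gamma_i(t)},\qquad
Z_t=\int_{\R^d}h_t(x)\,dx,\qquad
C_k(t)=\sum_{i:\,k\in I_i}\frac{\gamma_i(t)}{(\alpha^{(i)}_t)^2},
\]
and $C(t)=\min_kC_k(t)$. When $0<Z_t<\infty$ we write $p^*_t=h_t/Z_t$. For $t<1$, the \emph{mixed score} $s^*_t=\nabla\log h_t$ is defined whether or not $Z_t$ is finite.

\subsection{Collapse Seen in the Mixed Score}

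An expert's score at $z$ is $(\beta m-z)/\alpha^2$, where $m$ is a weighted average of data points. However large $z$ becomes, $m$ stays bounded. Summing over experts gives, for every $x\in\R^d$, $k\in[d]$ and $t<1$,
\begin{equation}
\boxed{\;\big|\partial_k\log h_t(x)+C_k(t)\,x_k\big|\le L(t)\;}
\qquad\text{where}\quad
L(t)=\kappa\sum_{i=1}^n\frac{|\gamma_i(t)|\,\beta^{(i)}_t}{(\alpha^{(i)}_t)^2}.
\label{eq:key}
\end{equation}
For large $|x_k|$, the $k$th component of the score thus points inward if $C_k(t)>0$ and outward if $C_k(t)<0$.

\subsection{The Criterion and Concentration}

\begin{theorem}[Path Existence Criterion; \citealp{lee}, Theorems 2.1 and B.1]
\label{thm:pec}
In the setting of Section~\ref{sec:prelim}, let $t\in[0,1)$.
\begin{enumerate}
\item[(a)] If $C_k(t)>0$ for every $k$, then $0<Z_t<\infty$.
\item[(b)] If $C_k(t)<0$ for some $k$, then $Z_t=\infty$.
\end{enumerate}
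In particular, $p^*_t$ exists throughout any interval $[0,\tend]\subset[0,1)$ on which $C>0$. If $C>0$ on $[0,1)$ and $h_1$ is integrable, then $h_t$ is integrable for all $t\in[0,1]$.
\end{theorem}

Appendix~\ref{app:pec} proves Eq.~\eqref{eq:key} and the theorem together. The inward pull also determines how far the mass can spread.

\begin{proposition}[Explicit Concentration]
\label{prop:conc}
Let $t<1$, $C(t)>0$ and $X\sim p^*_t$. For every $k$ and $u\ge0$,
\[
\Prob\Big(|X_k|>\frac{L(t)}{C_k(t)}+u\Big)\le e^{-C_k(t)u^2/2}.
\]
Hence, for $\varepsilon\in(0,1)$, the $(1-\varepsilon)$-quantile $R_t(\varepsilon)$ of $\|X\|$ satisfies
\[
R_t(\varepsilon)\le\sqrt d\,\bigg(\frac{L(t)}{C(t)}+\sqrt{\frac{2\log(d/\varepsilon)}{C(t)}}\bigg).
\]
\end{proposition}

The proof is in Appendix~\ref{app:conc}.

\textbf{Interpretation.} The mass has Gaussian tails outside a box with half-widths $L(t)/C_k(t)$. The corresponding estimate of \citet[Proposition E.1]{lee} depends on an envelope constant and on a lower bound for $Z_t$. Here we compare $h_t$ with its own translate, so the normalizer cancels.

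\subsection{Adaptive Exponents and Sampling}

When the criterion fails, ACE raises some exponents at interior times. \citet{lee} use a quadratic bump plus a piecewise linear one. For existence, the quadratic bump suffices.

\begin{theorem}[Adaptive Exponents; \citealp{lee}, Theorem 2.2]
\label{thm:bump}
Fix $\tend<1$ and boundary values $\gamma_i(0),\gamma_i(1)$ with $C(0)>0$. Let $J\subseteq[n]$ satisfy $\bigcup_{i\in J}I_i=[d]$; one such set is $\{i:\gamma_i(0)>0\}$. For all sufficiently large $B$, the exponents
\[
\tilde\gamma_i(t)=(1-t)\gamma_i(0)+t\gamma_i(1)+B\,t(1-t)\,\mathbf 1_{\{i\in J\}}
\]
have the given boundary values and make the criterion positive on $[0,\tend]$.
\end{theorem}

The proof is in Appendix~\ref{app:bump}.

\textbf{The Sampler.} Fix $T\in(0,1)$ and assume $C(0)>0$. For the sampler only, take the schedules and exponents to be continuously differentiable on $[0,T]$. Let $\sigma_t$ be a continuous deterministic scalar. Let $v^*_t(x)$ be a vector field that is continuous in $(t,x)$, as is its derivative in $x$. Write $\tilde s^{(i)}_t$ and $\tilde v^{(i)}_t$ for the score and velocity of expert $i$, padded with zeros outside $I_i$. Starting from $w_0=1$ and $X_0\sim p^*_0$, independent of a Brownian motion $W$, the ACE sampler runs
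\begin{align}
dX_t&=\Big(v^*_t+\tfrac{\sigma_t^2}{2}s^*_t\Big)(X_t)\,dt+\sigma_t\,dW_t,
\qquad d\log w_t=g_t(X_t)\,dt,\label{eq:sde}\\
g_t&=\nabla\cdot v^*_t+\sum_i\Big(\dot\gamma_i\log\tilde q^{(i)}_t+\gamma_iD^{(i)}_t\Big),
\qquad D^{(i)}_t=(v^*_t-\tilde v^{(i)}_t)\cdot\tilde s^{(i)}_t-\nabla\cdot\tilde v^{(i)}_t.\label{eq:rate}
\end{align}
A trajectory \emph{survives} if it does not explode on $[0,T]$. Particles that explode receive weight zero. Let $\rho_T(y)$ be the survival probability of the reversed dynamics
\begin{equation}
d\hat Y_r=\Big(-v^*_{T-r}+\tfrac{\sigma_{T-r}^2}{2}s^*_{T-r}\Big)(\hat Y_r)\,dr+\sigma_{T-r}\,dW_r,\qquad \hat Y_0=y.
\label{eq:reverse}
\end{equation}

\begin{theorem}[Sampling Identity; corrected form of \citealp{lee}, Theorem 2.3]
\label{thm:sampler}
For every Borel function $f\ge0$,
\begin{equation}
\E[w_Tf(X_T)]=\frac1{Z_0}\int_{\R^d}f(y)\,h_T(y)\,\rho_T(y)\,dy.
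\label{eq:identity}
\end{equation}
If $\|v^*_t(x)\|\le K(1+\|x\|)$ on $[0,T]\times\R^d$ for some $K$, then $X$ survives and $\rho_T\equiv1$. This holds for $v^*_t=\sum_i\gamma_i(t)\tilde v^{(i)}_t$. If in addition $C(T)>0$, the normalized weighted law of $X_T$ is $p^*_T$.
\end{theorem}

The proof is in Appendix~\ref{app:sampler}. \citet{lee} state their result for any differentiable $v^*$ and without the factor $\rho_T$. Example~\ref{ex:cubic} shows that the factor is needed in that generality.

\section{Discussion}

\textbf{What Was Simplified.} The original proof of the criterion is already elementary, so the gain is in the number of separate arguments. The two envelopes, the two sign splits and the spectral lemma are replaced by Eq.~\eqref{eq:key}. In particular, collapse requires no quantitative lower bound on any density.

\textbf{Collapse and the Mean Weight.} For $v^*$ of linear growth, Eq.~\eqref{eq:identity} gives $\E[w_T]=Z_T/Z_0$. Collapse at time $T$ therefore means exactly that the mean weight is infinite. The identity does not require $Z_t<\infty$ for $0<t<T$, so the exact weighted law is correct again once the criterion returns to positive values. This qualifies the remark in Appendix A.2 of \citet{lee} that a collapse forces the wrong terminal law. Our observation concerns exact expectations without resampling and gives no guarantee for finitely many particles.

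\textbf{Limitations.} Like the original, Theorem~\ref{thm:pec} makes no claim at $C(t)=0$, where both outcomes occur \citep[Example B.1]{lee}. Theorem~\ref{thm:sampler} assumes exact scores and stops before $t=1$, where the densities may vanish. Our claim of a simpler proof at full strength is for the criterion. The sampling argument is self-contained, but it is not shorter than a formal Fokker--Planck calculation.

\section{Related Work}

\textbf{Normalizability of compositions.} The criterion, the bump correction and the ACE dynamics are due to \citet{lee}. \citet{soiffer} state the precision criterion for centered Gaussian experts. \citet{kim} use Tweedie's identities to bound Feynman--Kac weight rates for compactly supported experts with signed exponents and a shared schedule. They assume normalizability and refer to \citet{lee} for it.

\textbf{Gaussian convolutions.} The single-expert score identity is Tweedie's formula \citep{robbins,efron}. \citet[Section 2.2]{bardet} use the same calculation to write the log-density of a smoothed compactly supported measure as a quadratic plus a Lipschitz function. That fact is the closest precursor of our argument. What we add is its use for signed, heterogeneous sums, where it gives both halves of the criterion and the tail bound.

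\textbf{Weighted dynamics.} ACE extends the Feynman--Kac correctors of \citet{skreta}. With $\rho_T\equiv1$, Eq.~\eqref{eq:identity} is the escorted Jarzynski identity \citep{escorted}; see \citet{hartmann,vargas,nets} for other derivations and \citet{rne} for diffusion steering. Our derivation combines known ideas: change of variables as in \citet{targeted}, inverse stochastic flows \citep{kunita}, and the link between stochastic exponentials and explosion \citep{mckean}. Loss of mass to reversed paths appears in physics as absolute irreversibility \citep{murashita}.

\section{Conclusion}

Up to a bounded error, the $k$th component of the mixed score is $-C_k(t)x_k$. This fact proves the Path Existence Criterion in both directions. It also locates the mass of the composed density and supplies the growth bound that the sampler needs.

\begin{thebibliography}{99}
\small
\bibitem[Albergo et al.(2023)]{interpolants}
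M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797, 2023.

\bibitem[Albergo and Vanden-Eijnden(2024)]{nets}
M.~S. Albergo and E.~Vanden-Eijnden. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.

\bibitem[Bardet et al.(2018)]{bardet}
J.-B. Bardet, N.~Gozlan, F.~Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence. \emph{Bernoulli}, 24(1), 2018. arXiv:1507.02389.

\bibitem[Efron(2011)]{efron}
B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106(496), 2011.

\bibitem[Hartman(1964)]{hartman}
P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem[Hartmann et al.(2018)]{hartmann}
C.~Hartmann, C.~Sch\"utte, and W.~Zhang. Jarzynski's equality, fluctuation theorems, and variance reduction: Mathematical analysis and numerical algorithms. arXiv:1803.09347, 2018.

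\bibitem[He et al.(2025)]{rne}
J.~He, J.~M. Hern\'andez-Lobato, Y.~Du, and F.~Vargas. RNE: Plug-and-play diffusion inference-time control and energy-based training. arXiv:2506.05668, 2025.

\bibitem[Jarzynski(2002)]{targeted}
C.~Jarzynski. Targeted free energy perturbation. \emph{Phys. Rev. E}, 65:046122, 2002.

\bibitem[Karatzas and Shreve(1991)]{ks}
I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.

\bibitem[Kim et al.(2026)]{kim}
S.~Kim, S.~Ahn, and M.~Chertkov. Selecting stable sampling dynamics for compositional diffusion: A Feynman--Kac weight reduction. arXiv:2611.29764, 2026.

\bibitem[Kunita(1990)]{kunita}
H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem[Lee et al.(2025)]{lee}
Z.~Lee, M.~Hwang, W.~Lee, S.~Jo, J.~Ko, Y.~B. Park, J.-M. Choi, E.~Yang, and K.~Kim. On the collapse of generative paths: A criterion and correction for diffusion steering. arXiv:2512.10339, 2025. ICML 2026.

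\bibitem[McKean(1969)]{mckean}
H.~P. McKean. \emph{Stochastic Integrals}. Academic Press, 1969.

\bibitem[Murashita et al.(2014)]{murashita}
Y.~Murashita, K.~Funo, and M.~Ueda. Nonequilibrium equalities in absolutely irreversible processes. arXiv:1401.4494, 2014.

\bibitem[Robbins(1956)]{robbins}
H.~Robbins. An empirical Bayes approach to statistics. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1956.

\bibitem[Skreta et al.(2025)]{skreta}
M.~Skreta et al. Feynman--Kac correctors in diffusion: Annealing, guidance, and product of experts. arXiv:2503.02819, 2025.

\bibitem[Soiffer et al.(2026)]{soiffer}
D.~Soiffer, C.~Squires, Y.~Guan, J.~Hartford, and P.~Ravikumar. Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.

\bibitem[Vaikuntanathan and Jarzynski(2008)]{escorted}
S.~Vaikuntanathan and C.~Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. arXiv:0804.3055, 2008.

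\bibitem[Vargas et al.(2023)]{vargas}
F.~Vargas, S.~Padhy, D.~Blessing, and N.~N\"usken. Transport meets variational inference: Controlled Monte Carlo diffusions. arXiv:2307.01050, 2023.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Integrability from the Mixed Score}

\subsection{Proof of the Path Existence Criterion}
\label{app:pec}

\begin{proof}[Proof of Theorem~\ref{thm:pec}]
Fix $t<1$ and drop it from the notation.

\textbf{1. The score.} An expert has density $q(z)=\E\,\varphi(z-\beta X_1)>0$, where $\varphi$ is the $\mathcal N(0,\alpha^2I)$ density. The gradient $\nabla\varphi(u)=-u\varphi(u)/\alpha^2$ is bounded and continuous, so we may differentiate under the expectation:
\begin{equation}
\partial_k\log q(z)=-\frac{z_k}{\alpha^2}+\frac{\beta}{\alpha^2}\,m_k(z),
\qquad
m_k(z)=\frac{\E[X_{1,k}\,\varphi(z-\beta X_1)]}{\E[\varphi(z-\beta X_1)]}\in[-\kappa,\kappa].
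\label{eq:tweedie}
\end{equation}
Multiplying by $\gamma_i$ and summing over the experts with $k\in I_i$ gives Eq.~\eqref{eq:key}:
\[
|\partial_k\log h(x)+C_kx_k|\le L.
\]

\textbf{2. Existence.} Integrating along the segment from $0$ to $x$,
\[
\log\frac{h(x)}{h(0)}=\int_0^1x\cdot\nabla\log h(ux)\,du\le\sum_k\Big(-\tfrac12C_kx_k^2+L|x_k|\Big).
\]
If every $C_k>0$, it follows that $0<Z\le h(0)\prod_k\int_\R e^{-C_ku^2/2+L|u|}\,du<\infty$.

\textbf{3. Collapse.} If $C_k<0$, then $\partial_k\log h(x)\ge0$ whenever $x_k\ge L/|C_k|$. On every line parallel to the $k$th axis, $h$ is therefore positive and eventually nondecreasing, so its integral over that line is infinite. By Tonelli's theorem, $Z=\infty$.
\end{proof}

\subsection{Concentration}
\label{app:conc}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Put $a=L/C_k$ and let $e_k$ be the $k$th unit vector. For $x_k>a$ and $u\ge0$, Eq.~\eqref{eq:key} gives $\partial_k\log h(x+ue_k)\le-C_ku$. Hence $h(x+ue_k)\le e^{-C_ku^2/2}h(x)$. Integrating over $\{x_k>a\}$ and dividing by $Z$,
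\[
\Prob(X_k>a+u)\le e^{-C_ku^2/2}\,\Prob(X_k>a).
\]
The same holds for $-X_k$, and adding the two bounds proves the first claim. For the second, take $u=\sqrt{2\log(d/\varepsilon)/C}$, apply a union bound over $k$, and use $\|X\|\le\sqrt d\max_k|X_k|$.
\end{proof}

\subsection{Adaptive Exponents}
\label{app:bump}

\begin{proof}[Proof of Theorem~\ref{thm:bump}]
Since $C_k(0)>0$, each coordinate belongs to an expert with $\gamma_i(0)>0$, so the suggested $J$ covers $[d]$. For any covering $J$, let $U_B$ be the set of $t\in[0,\tend]$ at which the criterion for $\tilde\gamma$ is positive. These sets are relatively open, increase with $B$, and contain $0$. Every $t\in(0,\tend]$ lies in one of them, because the bump adds a strictly positive multiple of $B$ to each $C_k(t)$. By compactness, $U_B=[0,\tend]$ for all large $B$.
\end{proof}

\section{The Sampling Identity by Change of Variables}
\label{app:sampler}

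\subsection{Mathematical Preliminaries}

Besides It\^o's formula and Gr\"onwall's inequality, we use two textbook results.

\textbf{Liouville's formula} \citep[Chapter V]{hartman}. Suppose $F_t(x)$ and its derivative in $x$ are continuous in $(t,x)$. The time-$T$ map of $\dot x_t=F_t(x_t)$ is a $C^1$ diffeomorphism from the open set of initial points of solutions on $[0,T]$ onto the open set of their endpoints. Its Jacobian determinant is $\exp\int_0^T\nabla\cdot F_t(x_t)\,dt$.

\textbf{Girsanov's theorem} \citep[Section 3.5]{ks}. If $\theta$ is bounded and progressively measurable, then $\exp(\int_0^T\theta\cdot dW-\frac12\int_0^T\|\theta\|^2dr)$ is the density of a probability measure under which $W-\int_0^{\cdot}\theta\,dr$ is a Brownian motion on $[0,T]$.

\textbf{Expert velocities.} Given $X_1=y$, an expert's law $\mathcal N(\beta y,\alpha^2I)$ is transported by the field $\frac{\dot\alpha}{\alpha}(z-\beta y)+\dot\beta y$. Averaging the continuity equation over $y$ gives
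\begin{equation}
\partial_tq+\nabla\cdot(vq)=0,\qquad
v(z)=\frac{\dot\alpha}{\alpha}\big(z-\beta m(z)\big)+\dot\beta\,m(z),
\label{eq:continuity}
\end{equation}
with $m$ as in Eq.~\eqref{eq:tweedie}. Compact support justifies the differentiations. It also shows that $q$, and hence $\log h$, is $C^1$ in time and $C^2$ in space for $t\in[0,T]$, with jointly continuous derivatives.

\subsection{Proof and a Counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
Write $\ell=\log h$, $s=s^*=\nabla\ell$ and $b=v^*+\frac{\sigma^2}{2}s$.

\textbf{1. The weight.} By Eq.~\eqref{eq:continuity}, $D^{(i)}=(\partial_t+v^*\cdot\nabla)\log\tilde q^{(i)}$. Thus Eq.~\eqref{eq:rate} says that $g=\nabla\cdot v^*+\partial_t\ell+v^*\cdot s$, or equivalently
\begin{equation}
g-\nabla\cdot b=\partial_t\ell+v^*\cdot s-\tfrac{\sigma^2}{2}\Delta\ell.
\label{eq:g}
\end{equation}

\textbf{2. Change of variables.} Fix the continuous noise path $N_t=\int_0^t\sigma_u\,dW_u$. Then $X-N$ solves the ODE with field $b_t(\cdot+N_t)$. By Liouville's formula, the map $X_0\mapsto X_T$ on surviving trajectories is a diffeomorphism with Jacobian $\exp\int_0^T\nabla\cdot b_t(X_t)\,dt$. Its image consists of the points $y$ for which the backward trajectory $Y_r=X_{T-r}$, started at $Y_0=y$, survives. Since $\sigma$ is deterministic, this trajectory solves
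\[
dY_r=-b_{T-r}(Y_r)\,dr+\sigma_{T-r}\,d\bar W_r,
\]
where $\bar W_r=W_{T-r}-W_T$ is a Brownian motion in its own filtration. Define
\[
M_r=h_{T-r}(Y_r)\exp\int_0^r(g-\nabla\cdot b)_{T-u}(Y_u)\,du .
\]
Integrate over $X_0\sim h_0/Z_0$, substitute $y=X_T$, and average over the noise. Tonelli's theorem gives
\begin{equation}
Z_0\,\E[w_Tf(X_T)]=\int f(y)\,\E_y\big[M_T;\ Y\text{ survives}\big]\,dy.
\label{eq:substitution}
\end{equation}

\textbf{3. The inner expectation.} Evaluate all coefficients at $(T-r,Y_r)$. Before explosion, It\^o's formula gives
\[
d\,\ell_{T-r}(Y_r)=\big(-\partial_t\ell-b\cdot s+\tfrac{\sigma^2}{2}\Delta\ell\big)\,dr+\sigma s\cdot d\bar W_r.
\]
Adding Eq.~\eqref{eq:g} leaves
\[
d\log M_r=\sigma s\cdot d\bar W_r-\tfrac12\|\sigma s\|^2\,dr,\qquad M_0=h_T(y).
\]
Let $\tau$ be the exit time of $Y$ from the centered open ball of radius $R>\|y\|$, with $\tau=\infty$ if there is no exit on $[0,T]$. The process $\sigma s$ is bounded up to $\tau$. By Girsanov's theorem, reweighting by $M_{T\wedge\tau}/h_T(y)$ changes the drift of $Y$ up to $\tau$ to
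\[
-b+\sigma^2s=-v^*+\tfrac{\sigma^2}{2}s.
\]
This is the drift of Eq.~\eqref{eq:reverse}. It is locally Lipschitz, so it determines the law of the stopped process. Therefore
\[
\E_y[M_T;\ \tau>T]=h_T(y)\,\Prob_y\big(\|\hat Y_r\|<R\text{ for all }r\le T\big).
\]
As $R\to\infty$, monotone convergence gives $\E_y[M_T;\ Y\text{ survives}]=h_T(y)\rho_T(y)$. With Eq.~\eqref{eq:substitution}, this proves Eq.~\eqref{eq:identity}.

\textbf{4. Survival.} By Eq.~\eqref{eq:key}, $s$ has linear growth uniformly on $[0,T]$. If $v^*$ does too, Gr\"onwall's inequality, applied for each noise path, rules out explosion in Eqs.~\eqref{eq:sde} and~\eqref{eq:reverse}. The field $\sum_i\gamma_i\tilde v^{(i)}$ has linear growth by Eq.~\eqref{eq:continuity}, since $m$ is bounded. Finally, if $C(T)>0$, then $\E[w_T]=Z_T/Z_0\in(0,\infty)$ by Theorem~\ref{thm:pec}. Dividing Eq.~\eqref{eq:identity} by this number gives $p^*_T$.
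\end{proof}

\begin{remark}
The log-densities in Eq.~\eqref{eq:rate} can be tracked along the particle. It\^o's formula and the expression for $D^{(i)}$ in Step 1 give the auxiliary equation of \citet{lee}:
\[
d\log\tilde q^{(i)}_t(X_t)=\Big(D^{(i)}_t+\tfrac{\sigma_t^2}{2}\big(s^*_t\cdot\tilde s^{(i)}_t+\nabla\cdot\tilde s^{(i)}_t\big)\Big)dt+\sigma_t\,\tilde s^{(i)}_t\cdot dW_t.
\]
Steps 1--3 use compact support only for regularity. They apply whenever $Z_0<\infty$ and the experts are positive $C^{1,2}$ densities solving their continuity equations classically. They also allow $\sigma\equiv0$.
\end{remark}

\begin{example}[The survival factor is needed]
\label{ex:cubic}
Take $n=d=1$, $\gamma_1\equiv1$, $\sigma\equiv0$ and $v^*(x)=-x^3$. The criterion holds at every $t<1$. However, $X_T=X_0/\sqrt{1+2TX_0^2}$ always satisfies $|X_T|<(2T)^{-1/2}$, whereas $p^*_T$ is positive on all of $\R$. No reweighting of $X_T$ can produce $p^*_T$. In agreement with Eq.~\eqref{eq:identity}, the reversed equation $\dot y=y^3$ survives exactly when $|y|<(2T)^{-1/2}$.
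\end{example}

\end{document}
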